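# A Short Proof of Identifiability for Parallel Factor Analysis with Corrupt Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu, Sidiropoulos, Tranter and Ma showed that power spectra, directions of arrival and corrupt receivers can be identified by a robust *parallel factor analysis* (PARAFAC) criterion. Their proof invokes a uniqueness theorem for tensors with a Vandermonde factor, which in turn rests on Kruskal's theorem. This paper gives a short proof that assumes neither result. Its core is a proof of Kruskal's theorem with no permutation lemma, induction or eigen-decomposition: each component is isolated by intersecting two column spaces. The original identifiability bound is obtained in full, for distinct Vandermonde generators, nonzero spectra, and a fitted steering matrix that is also Vandermonde. The last requirement is dropped whenever Kruskal's inequality holds. Examples show that none of these three conventions, which the original statement leaves unstated, can be omitted in general.

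**Index Terms**—Spectra separation, tensor factorization, identifiability, Kruskal's theorem, Vandermonde matrix, robust estimation.

## I. INTRODUCTION

A network of multi-antenna receivers can learn who is transmitting on which frequencies by factoring a three-way array of correlations. Some receivers may be jammed or shadowed, and their slices of the array are then useless. The main theorem of Fu *et al.* [1, Theorem 2] gives conditions under which a fit that may discard $P$ slices recovers the latent factors and discards every corrupt slice.

The argument in [1] is a brief reduction to a theorem of Sidiropoulos and Liu [2]. That theorem is obtained from data smoothing, bounds on the Kruskal rank of structured matrices, and Kruskal's uniqueness theorem [3]. Most of the difficulty lies in the last ingredient.

Kruskal's theorem has been reproved several times. The proofs in [4], [5] streamline the original one. They establish a *permutation lemma* by downward induction, apply it to each factor, and then show that the three resulting permutations agree. Rhodes [6] combines simultaneous diagonalization with induction on the number of components. Lovitz and Petrov [7] prove a more general theorem through ear decompositions of matroids. Sivan [8] reproves that theorem using alternating tensors and a result of Lovász on generic sections.

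The closest works are those of Domanov and De Lathauwer [9] and of Taveira Blomenhofer and Lovitz [10], which both study low-rank mixtures of slices. In [9], these mixtures are computed from compound matrices, and the factors are recovered by a combinatorial search or by decomposing two-slice subtensors. In [10], the mixtures belonging to two decompositions are matched by counting the components of a variety. Two combinatorial lemmas then descend from spans to single columns, and a final argument aligns the permutations. A further algorithmic proof, which we know only from its description in [10, Sec. 1], is reported there to be conceptually similar.

**Contributions:** We also start from low-rank mixtures, but observe that the later stages can be skipped. If the slices are mixed along the mode of *largest* Kruskal rank, then any two minimum-rank mixtures together involve only independent columns of the other two factors. Intersecting their column spaces and their row spaces isolates a component in both factors at once. This proves Kruskal's theorem. The remaining range of the bound in [1] is handled by one annihilating polynomial, in the manner of Prony [11]. Only basic linear algebra is assumed. We also show that the statement in [1] is false if the fitted steering matrix is always left unconstrained, and we supply the needed qualification.

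*Notation:* $\otimes$ and $\odot$ are the Kronecker and Khatri-Rao products. A matrix $\mathbf U$ has columns $\mathbf u_k$ and range $\mathcal R(\mathbf U)$, and $\mathbf U_I$ consists of the columns indexed by $I$. The span of no columns is $\{\mathbf 0\}$. The Kruskal rank $\kappa_{\mathbf U}$ is the largest $t$, at most the number of columns, such that any $t$ columns are independent. The set of indices of the nonzero entries of $\mathbf d$ is $\operatorname{supp}(\mathbf d)$.

## II. SIGNAL MODEL AND FITTING CRITERION

There are $K$ sources, $N$ receivers, $F$ frequencies and $L$ spatial lags. The unfolded data in [1] are

$$\mathbf G=(\boldsymbol\Phi\odot\mathbf S)\mathbf B^T+\mathbf N. \tag{1}$$

Here $\mathbf S\in\mathbb R^{F\times K}$ holds the power spectra, $\mathbf B\in\mathbb R^{N\times K}$ holds the path losses, and $\boldsymbol\Phi\in\mathbb C^{L\times K}$ is the steering matrix. The set $\mathcal A$ of corrupt receivers indexes the nonzero columns of $\mathbf N=[\mathbf n_1,\dots,\mathbf n_N]$.

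We call a matrix *Vandermonde* if its $k$th column has the form $\gamma_k[1,z_k,\dots,z_k^{L-1}]^T$ for every $k$. The numbers $z_k\in\mathbb C$ are its *generators*. Throughout, **the true $\boldsymbol\Phi$ is Vandermonde with distinct generators, and the true $\boldsymbol\Phi$ and $\mathbf S$ have no zero column.** Physically, the sources are active and arrive from distinguishable directions.

The criterion of [1] is

$$\min_{\hat{\boldsymbol\Phi},\hat{\mathbf S},\hat{\mathbf B},\mathbf Q}\ \big\|\mathbf G-(\hat{\boldsymbol\Phi}\odot\hat{\mathbf S})\hat{\mathbf B}^T-\mathbf Q\big\|_F^2\quad\text{s.t. }\mathbf Q\text{ has at most }P\text{ nonzero columns}, \tag{2}$$

where the fitted factors have the same sizes as the true ones. The fit is *structured* if $\hat{\boldsymbol\Phi}$ ranges over Vandermonde matrices, with repeated generators and zero columns allowed. It is *unstructured* if $\hat{\boldsymbol\Phi}$ is arbitrary.

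## III. IDENTIFIABILITY FROM CLEAN SLICES

We first treat data without corruption. Part (a) below is Kruskal's theorem [3], and part (b) supplies the extra range covered by [2].

**Theorem 1:** *Let $\mathbf U,\mathbf V,\mathbf W$ be complex matrices with $K$ columns, none of them zero. Let $\tilde{\mathbf U},\tilde{\mathbf V},\tilde{\mathbf W}$ have the same sizes and satisfy*

$$\sum_{k=1}^K\mathbf u_k\otimes\mathbf v_k\otimes\mathbf w_k=\sum_{k=1}^K\tilde{\mathbf u}_k\otimes\tilde{\mathbf v}_k\otimes\tilde{\mathbf w}_k. \tag{3}$$

*The two sums have the same terms, up to order, under either of these conditions:*

- *(a) $\kappa_{\mathbf U}+\kappa_{\mathbf V}+\kappa_{\mathbf W}\ge 2K+2$.*
- *(b) $\mathbf W$ and $\tilde{\mathbf W}$ are Vandermonde with $L>K$ rows, the generators of $\mathbf W$ are distinct, and $\kappa_{\mathbf U}+\kappa_{\mathbf V}+L\ge 2K+2$.*

Both parts are proved in Appendix A.

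## IV. JOINT IDENTIFICATION AND DETECTION OF CORRUPT SLICES

### A. The Main Result

**Theorem 2** (cf. [1, Theorem 2]): *In the model of Section II, suppose that $|\mathcal A|\le P$, that the entries of $\mathbf B$ have a jointly absolutely continuous distribution, and that*

$$\mathcal R(\mathbf N)\cap\mathcal R(\boldsymbol\Phi\odot\mathbf S)=\{\mathbf 0\}, \tag{4}$$

$$\min\{N-2P,K\}+\min\{L+\kappa_{\mathbf S},2K\}\ge 2K+2. \tag{5}$$

*Then, with probability one, every optimal solution $(\boldsymbol\Phi^\star,\mathbf S^\star,\mathbf B^\star,\mathbf Q^\star)$ of the structured fit (2) has the properties below. Here $\mathcal A^\star$ indexes the nonzero columns of $\mathbf Q^\star$, and $\mathcal A_c^\star$ is its complement.*

1. *There are a permutation matrix $\boldsymbol\Pi$ and diagonal matrices with $\boldsymbol\Sigma_1\boldsymbol\Sigma_2\boldsymbol\Sigma_3=\mathbf I$ such that*
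$$\mathbf B^\star(\mathcal A_c^\star,:)=\mathbf B(\mathcal A_c^\star,:)\boldsymbol\Pi\boldsymbol\Sigma_1,\qquad \boldsymbol\Phi^\star=\boldsymbol\Phi\boldsymbol\Pi\boldsymbol\Sigma_2,\qquad \mathbf S^\star=\mathbf S\boldsymbol\Pi\boldsymbol\Sigma_3.$$
2. *Every corrupt slice is discarded: $\mathcal A\subseteq\mathcal A^\star$.*

*The same holds for the unstructured fit if*

$$\min\{N-2P,K\}+\min\{L,K\}+\kappa_{\mathbf S}\ge 2K+2, \tag{6}$$

*which coincides with (5) when $L\le K$.*

Appendix B contains the proof. Conditions (4) and (5) are exactly (20) and (21) of [1]. Randomness serves only to make all minors of $\mathbf B$ nonzero, so the corruption may depend on $\mathbf B$.

### B. Remarks on the Statement and the Proof

**Remark 1:** The criterion displayed in [1] places no constraint on the fitted steering matrix. Read that way, the theorem is false for some $L>K$. Take $K=2$, $L=3$, $N\ge 2P+2$, $\mathbf N=\mathbf 0$ and $\mathbf s_1=\mathbf s_2=\mathbf s$. Then (5) holds, but

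$$\boldsymbol\phi_1\otimes\mathbf s\otimes\mathbf b_1+\boldsymbol\phi_2\otimes\mathbf s\otimes\mathbf b_2=(\boldsymbol\phi_1+\boldsymbol\phi_2)\otimes\mathbf s\otimes\mathbf b_1+\boldsymbol\phi_2\otimes\mathbf s\otimes(\mathbf b_2-\mathbf b_1)$$

gives an exact fit that violates conclusion 1.

Requiring $\kappa_{\mathbf S}\ge2$ does not repair this. Take $F=\kappa_{\mathbf S}=2$, $N=2P+2$, $K>2N$, $L\ge 2K$ and $\mathbf N=\mathbf 0$. Again (5) holds. Yet any $L\times2\times N$ array is a sum of $2N<K$ terms of rank at most one, one per fiber, so there is an exact fit with a zero term. The Vandermonde constraint, as used for instance in [12], therefore cannot simply be dropped when (6) fails.

**Remark 2:** The conventions of Section II are needed even for the structured fit. If two generators coincide, the identity in Remark 1 applies with the roles of $\boldsymbol\Phi$ and $\mathbf S$ exchanged. If $\mathbf s_k=\mathbf 0$, which (5) permits when $L\ge2K$, then $z_k$ has no effect on the data.

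**Remark 3:** Several ingredients of the proofs are known. Sylvester's inequality is used as in [3]–[5]. Step 1 of Appendix A is an elementary form of the slice mixing in [9] and the matching in [10]. The modes are also ordered by Kruskal rank in [6], there in the service of an induction. The reduction to $N-2P$ clean slices is that of [1], with its two cases merged. What we believe to be new is Step 2, which uses the bound $\kappa_{\mathbf U},\kappa_{\mathbf V}\ge 2r$ to replace both the permutation lemma and the alignment of permutations. We do not recover the more general criterion of [7], [8].

## V. CONCLUSION

The identifiability theorem of [1], with its conventions made explicit, has been proved from basic linear algebra. Mixing slices along the mode of largest Kruskal rank reduces Kruskal's theorem to intersecting pairs of subspaces. One polynomial accounts for the additional identifiability of a tall Vandermonde factor.

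## APPENDIX A
## PROOF OF THEOREM 1

Sylvester's inequality, a consequence of rank-nullity, states that $\operatorname{rank}(\mathbf X\mathbf Y)\ge\operatorname{rank}\mathbf X+\operatorname{rank}\mathbf Y-t$ when $\mathbf X$ has $t$ columns. Let $\mathbf d\in\mathbb C^K$ have $t$ nonzero entries. Keeping only the corresponding columns of $\mathbf U$ and $\mathbf V$ gives

$$\begin{aligned}\operatorname{rank}\big(\mathbf U\operatorname{Diag}(\mathbf d)\mathbf V^T\big)&\ge\min\{t,\kappa_{\mathbf U}\}+\min\{t,\kappa_{\mathbf V}\}-t\\&=\min\{t,\ \kappa_{\mathbf U},\ \kappa_{\mathbf V},\ \kappa_{\mathbf U}+\kappa_{\mathbf V}-t\}.\end{aligned} \tag{7}$$

***Case (a):*** By symmetry, assume that $m=\kappa_{\mathbf W}$ is the largest of the three Kruskal ranks. Put $r=K-m+1\ge1$. The hypothesis gives

$$\kappa_{\mathbf U},\ \kappa_{\mathbf V}\ \ge\ 2K+2-2m=2r \tag{8}$$

and $\kappa_{\mathbf U}+\kappa_{\mathbf V}-K\ge r+1$. Hence (7) yields

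$$\operatorname{rank}\big(\mathbf U\operatorname{Diag}(\mathbf d)\mathbf V^T\big)\ge\min\{|\operatorname{supp}(\mathbf d)|,\ r+1\}. \tag{9}$$

*Step 1: Match the mixtures of rank $r$.* Choose a matrix $\mathbf T$ with $m$ rows such that any $m$ columns of $\mathbf C=\mathbf T\mathbf W$ are independent. This is possible because each $m\times m$ minor of $\mathbf T\mathbf W$ is a nonzero polynomial in $\mathbf T$. Put $\tilde{\mathbf C}=\mathbf T\tilde{\mathbf W}$. Applying $\mathbf x^T\mathbf T$ to the third factor in (3) gives

$$\mathbf M(\mathbf x):=\mathbf U\operatorname{Diag}(\mathbf C^T\mathbf x)\mathbf V^T=\tilde{\mathbf U}\operatorname{Diag}(\tilde{\mathbf C}^T\mathbf x)\tilde{\mathbf V}^T,\qquad\mathbf x\in\mathbb C^m.$$

For each $r$-subset $J$ of $\{1,\dots,K\}$, choose $\mathbf x_J\ne\mathbf 0$ with $\operatorname{supp}(\tilde{\mathbf C}^T\mathbf x_J)\subseteq J$. This requires solving only $m-1$ homogeneous equations in $m$ unknowns. Define

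$$\pi(J)=\operatorname{supp}(\mathbf C^T\mathbf x_J).$$

At most $m-1$ entries of $\mathbf C^T\mathbf x_J$ vanish, so $|\pi(J)|\ge r$. The second expression for $\mathbf M$ shows that $\operatorname{rank}\mathbf M(\mathbf x_J)\le r$. By (9), both numbers equal $r$. Each expression thus writes a matrix of rank $r$ with at most $r$ terms. It follows that $\operatorname{supp}(\tilde{\mathbf C}^T\mathbf x_J)=J$, that $\tilde{\mathbf U}_J$ and $\tilde{\mathbf V}_J$ have independent columns, and that

$$\mathcal R(\tilde{\mathbf U}_J)=\mathcal R(\mathbf U_{\pi(J)}),\qquad\mathcal R(\tilde{\mathbf V}_J)=\mathcal R(\mathbf V_{\pi(J)}). \tag{10}$$

The $m-1$ independent columns of $\mathbf C$ outside $\pi(J)$ determine $\mathbf x_J$ up to scale, and $\mathbf x_J$ determines $J$. So $\pi$ is injective, and therefore permutes the $r$-subsets.

*Step 2: Intersect two mixtures.* Let $i\in J_1\cap J_2$. By (8), the columns of $\mathbf U$ indexed by $\pi(J_1)\cup\pi(J_2)$ are independent, and likewise for $\mathbf V$. So (10) gives

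$$\mathbf 0\ne\tilde{\mathbf u}_i\in\mathcal R\big(\mathbf U_{\pi(J_1)\cap\pi(J_2)}\big),\qquad\mathbf 0\ne\tilde{\mathbf v}_i\in\mathcal R\big(\mathbf V_{\pi(J_1)\cap\pi(J_2)}\big). \tag{11}$$

In particular, $\pi$ sends intersecting sets to intersecting sets. So does $\pi^{-1}$, because the inverse of a permutation of a finite set is one of its powers.

Now fix $k$. Since $2r\le K$ by (8), there are $r$-subsets with $I_1\cap I_2=\{k\}$ (equal if $r=1$). Their preimages under $\pi$ share an index $i$. By (11), $\tilde{\mathbf u}_i$ and $\tilde{\mathbf v}_i$ are nonzero multiples of $\mathbf u_k$ and $\mathbf v_k$. Different $k$ give different $i$, since $\kappa_{\mathbf U}\ge2$.

After renumbering the terms and moving scalars into $\tilde{\mathbf W}$, we therefore have $\tilde{\mathbf U}=\mathbf U$ and $\tilde{\mathbf V}=\mathbf V$. By (3), each row $\mathbf d^T$ of $\mathbf W-\tilde{\mathbf W}$ satisfies $\mathbf U\operatorname{Diag}(\mathbf d)\mathbf V^T=\mathbf 0$, and so vanishes by (9).

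***Case (b):*** Move the column scalings of $\mathbf W$ and $\tilde{\mathbf W}$ into $\mathbf V$ and $\tilde{\mathbf V}$. This changes neither the terms nor $\kappa_{\mathbf V}$. Let $z_k$ and $\tilde z_k$ be the generators. Mixing the slices of (3) with the coefficients of a polynomial $p$ of degree less than $L$ gives

$$\sum_{k=1}^Kp(z_k)\,\mathbf u_k\mathbf v_k^T=\sum_{k=1}^Kp(\tilde z_k)\,\tilde{\mathbf u}_k\tilde{\mathbf v}_k^T. \tag{12}$$

Suppose that some generator of $\mathbf W$, say $z_1$, is not among the $\tilde z_k$. Put $h=\max\{1,2K+1-L\}$, so that $h\le K$ and $h<\kappa_{\mathbf U}+\kappa_{\mathbf V}$. The polynomial

$$p(z)=\prod_{k=1}^K(z-\tilde z_k)\prod_{k=h+1}^K(z-z_k)$$

has degree $2K-h<L$ and makes the right side of (12) zero. On the left, $p(z_1)\ne0$ and at most $h$ coefficients are nonzero. By (7), the left side has rank at least one, a contradiction.

The $K$ distinct numbers $z_k$ are therefore the $\tilde z_k$ in some order. After renumbering, $\tilde{\mathbf W}=\mathbf W$. This matrix has independent columns, so (3) gives $\mathbf u_k\otimes\mathbf v_k=\tilde{\mathbf u}_k\otimes\tilde{\mathbf v}_k$ for every $k$. ∎

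## APPENDIX B
## PROOF OF THEOREM 2

With probability one, all minors of $\mathbf B$ are nonzero, since each is a nonzero polynomial in its entries. Fix such a $\mathbf B$. Write $\boldsymbol\beta_n$ and $\boldsymbol\beta_n^\star$ for the transposed $n$th rows of $\mathbf B$ and $\mathbf B^\star$.

The true factors with $\mathbf Q=\mathbf N$ are feasible and have cost zero. Every optimal solution therefore has cost zero, which gives

$$(\boldsymbol\Phi^\star\odot\mathbf S^\star)\boldsymbol\beta_n^\star=(\boldsymbol\Phi\odot\mathbf S)\boldsymbol\beta_n+\mathbf n_n,\qquad n\in\mathcal A_c^\star. \tag{13}$$

The set $\mathcal C=\mathcal A_c^\star\setminus\mathcal A$ has at least $N-2P$ elements. Restricted to $\mathcal C$, (13) is an instance of (3) with $(\mathbf U,\mathbf V,\mathbf W)=(\mathbf B(\mathcal C,:),\mathbf S,\boldsymbol\Phi)$. Here $\kappa_{\mathbf U}\ge\min\{N-2P,K\}$, which is at least $2$ by (5), and $\kappa_{\boldsymbol\Phi}=\min\{L,K\}$.

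If (6) holds, Theorem 1(a) applies. Otherwise $L>K$ and the fit is structured, so Theorem 1(b) applies by (5). Equal nonzero rank-one terms have proportional factors. Hence $\boldsymbol\Phi^\star=\boldsymbol\Phi\boldsymbol\Pi\boldsymbol\Sigma_2$ and $\mathbf S^\star=\mathbf S\boldsymbol\Pi\boldsymbol\Sigma_3$, for a permutation matrix $\boldsymbol\Pi$ and invertible diagonal matrices $\boldsymbol\Sigma_2,\boldsymbol\Sigma_3$. Now (13) reads

$$(\boldsymbol\Phi\odot\mathbf S)\big(\boldsymbol\Pi\boldsymbol\Sigma_2\boldsymbol\Sigma_3\boldsymbol\beta_n^\star-\boldsymbol\beta_n\big)=\mathbf n_n,\qquad n\in\mathcal A_c^\star.$$

By (4), both sides vanish. Thus no $n\in\mathcal A_c^\star$ is corrupt, which is conclusion 2.

Finally, $\kappa_{\boldsymbol\Phi}+\kappa_{\mathbf S}>K$. This follows from $\kappa_{\mathbf S}\ge1$ when $L\ge K$, and from (5) when $L<K$. By (7), $\boldsymbol\Phi\odot\mathbf S$ has independent columns, so $\boldsymbol\Pi\boldsymbol\Sigma_2\boldsymbol\Sigma_3\boldsymbol\beta_n^\star=\boldsymbol\beta_n$ for all $n\in\mathcal A_c^\star$. Taking $\boldsymbol\Sigma_1=(\boldsymbol\Sigma_2\boldsymbol\Sigma_3)^{-1}$ gives conclusion 1. ∎

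## REFERENCES

[1] X. Fu, N. D. Sidiropoulos, J. H. Tranter, and W.-K. Ma, "A factor analysis framework for power spectra separation and multiple emitter localization," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi:10.1109/TSP.2015.2464194.

[2] N. D. Sidiropoulos and X. Liu, "Identifiability results for blind beamforming in incoherent multipath with small delay spread," *IEEE Trans. Signal Process.*, vol. 49, no. 1, pp. 228–236, 2001.

[3] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.

[4] A. Stegeman and N. D. Sidiropoulos, "On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition," *Linear Algebra Appl.*, vol. 420, pp. 540–552, 2007.

[5] J. M. Landsberg, "Kruskal's theorem," arXiv:0902.0543, 2009.

[6] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," *Linear Algebra Appl.*, vol. 432, 2010, arXiv:0901.1796.

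[7] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023, arXiv:2103.15633.

[8] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[9] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014, arXiv:1312.2848.

[10] A. Taveira Blomenhofer and B. Lovitz, "Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions," arXiv:2608.21562, 2026.

[11] G. R. de Prony, "Essai expérimental et analytique," *J. École Polytechnique*, vol. 1, pp. 24–76, 1795.

[12] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, 2013.
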